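\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator*{\Liminf}{Lim\,inf}

\title{\textbf{The Shape at Infinity of Sublinear Functions\\ and of Semialgebraic Lipschitz Convex Functions}}
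\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Lipschitz convex function on $\R^n$ whose subdifferential at infinity has nonempty interior. The limits of the translates of $f$ form the boundary $L_f$ of a compactification $X_f$ of $\R^n$, and $f$ has a convex limiting subdifferential at each boundary point. For a norm, $X_f$ is the horofunction compactification, and Kapovich and Leeb asked whether it is always a closed ball. We determine which spaces occur in two main cases. First, for $n\ge3$, the boundary always has the shape, in the sense of Borsuk, of $X_f\vee\Sp^{n-1}$. For sublinear $f$, not necessarily even, and each $n\ge3$, the shapes of $X_f$ are exactly those of Peano continua. For semialgebraic $f$ and each $n\ge4$, the homotopy types of $X_f$ are exactly those of finite connected complexes of dimension at most $n-1$. Finally, for each $n\ge14$, no algorithm decides whether the horofunction compactification of a semialgebraic norm on $\R^n$ is a closed ball.
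\end{abstract}

\section{Introduction}
A subdifferential at infinity records the first-order behavior of a function along sequences that leave every bounded set. It treats all such sequences as converging to one point, although the function may look very different along two of them. A finer theory has to distinguish many points at infinity. This leads to a basic question: what space do these points form?

Tangent cones, normal cones and subdifferentials at infinity were introduced by Nguyen and Pham \cite{NP} and by Kim, Nguyen and Pham \cite{KNP}. Bao and Nam \cite{BN} developed the convex case. They observed that the limiting subdifferential at infinity can be nonconvex even for a sublinear function, proved calculus rules for its convex counterpart, mostly as inclusions, and proposed a directional theory as further work. One way to separate the points at infinity of a Lipschitz convex function $f$ is to take the limits of the translates $f(x+\cdot)-f(x)$ as $\|x\|\to\infty$. These limits form the boundary $L_f$ of a compactification $X_f$. At each of them the limiting subdifferential is convex and the sum rule is exact (Proposition~\ref{prop:subdiff} and Remark~\ref{rem:sum}). A different compactification, which does not depend on $f$, is the astral space of \cite{DST}.

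For a norm, $X_f$ is Gromov's horofunction compactification. Walsh \cite{Walsh} described its Busemann points and showed that other boundary points exist from dimension three on. Kapovich and Leeb \cite[Question~6.18]{KL} asked whether $X_f$ is homeomorphic to the dual unit ball, with its stratification, for polyhedral norms, and whether it is a closed ball for arbitrary norms. Ji and Schilling \cite{JS} answered the first question affirmatively with a moment map; see also \cite{CKS}. Positive answers for norms coming from Jordan structures were given in \cite{LP,CCL}.

Those results identify $X_f$ with a ball for special classes of norms. Here we ask for the full list of spaces that occur. Since $X_f$ need not be locally connected, we compare spaces by their shape, which for polyhedra is the homotopy type. Throughout, $f$ is convex and Lipschitz on $\R^n$, and its subdifferential at infinity has nonempty interior. We prove the following.

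\begin{itemize}
\item For $n\ge3$, the boundary $L_f$ has the shape of $X_f\vee\Sp^{n-1}$ (Theorem~\ref{thm:split}). In particular, a closed manifold that is homotopy equivalent to $L_f$ is a homotopy sphere (Corollary~\ref{cor:manifold}).

\item For each $n\ge3$, as $f$ ranges over sublinear functions, the shapes of $X_f$ are exactly those of the Peano continua $Y$. The shapes of $L_f$ are exactly those of the spaces $Y\vee\Sp^{n-1}$ (Theorem~\ref{thm:sublinear}).

\item For semialgebraic $f$, both $X_f$ and $L_f$ are polyhedra (Proposition~\ref{prop:tame}). For each $n\ge4$, the homotopy types of $X_f$ are exactly those of the finite connected complexes of dimension at most $n-1$, and sublinear functions realize all of them (Theorem~\ref{thm:semialg}).

\item For each $n\ge14$, it is undecidable whether the horofunction compactification of a semialgebraic norm on $\R^n$ is homeomorphic to a closed ball (Theorem~\ref{thm:undecidable}).
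\end{itemize}

The two classifications do not require $f$ to be even. For symmetric norms we realize the double $Y\vee Y$ of each space on the lists. Thus the second question of Kapovich and Leeb has a negative answer for every $n\ge3$, and in high dimensions there is no effective criterion for a positive answer.

Section~2 states the results that we quote. Section~3 introduces $X_f$ and proves the restrictions on its topology. Section~4 constructs sublinear functions with prescribed limits. Section~5 contains the classification theorems, Section~6 the undecidability theorem, and Section~7 some remaining questions.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\B^k$ for the closed unit ball of $\R^k$, $\Sp^{k-1}$ for its boundary, and $t_+=\max\{t,0\}$. The symbols $f^*$, $\sigma_K$, $\Limsup$ and $\Liminf$ denote the conjugate, the support function, and the outer and inner limits of sets; see \cite{Roc,RW}. An \emph{asymmetric norm} is a finite sublinear function that is positive away from the origin. A \emph{norm} is an even one.

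A \emph{compactum} is a nonempty compact metric space, and a \emph{Peano continuum} is a connected and locally connected compactum. A \emph{polyhedron} is a space homeomorphic to a finite simplicial complex. For pointed spaces, $[A,T]$ is the set of based homotopy classes of maps, and $A\vee B$ is the one-point union.

Two pointed compacta have the same \emph{shape}, written $A\sim B$, if there are bijections $[A,T]\cong[B,T]$ that are natural in the pointed polyhedron $T$; see \cite{MS}. This relation respects one-point unions and preserves \v Cech cohomology rings. For polyhedra it coincides with homotopy equivalence, written $\simeq$.

A map from a closed subset of a compactum to a polyhedron extends to a neighborhood. By Borsuk's homotopy extension theorem, it extends to the whole compactum whenever it is homotopic to a map that does. It follows that the shape is unchanged if the base point is moved along a path, or if a closed cell containing the base point is collapsed.

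\begin{lemma}\label{lem:quoted}
The following statements hold.
\begin{enumerate}[\rm (i)]
\item {\rm (Sher \cite{Sher})} Let $A\to C$ be a continuous surjection of finite-dimensional compacta with contractible fibers. If $C$ is contractible, then every map from $A$ to a polyhedron is null-homotopic.
\item {\rm (Krasinkiewicz and Minc \cite{KM}, Krasinkiewicz \cite{Kra}; see \cite[Chapter~II, \S8]{MS})} Every path-connected compactum has the shape of a Peano continuum.
\item {\rm (Milyutin's lemma; see \cite{Pel})} For every compactum $Y$ there are a continuous surjection $g$ from the Cantor set onto $Y$ and a weakly continuous family of probability measures $(\mu_y)_{y\in Y}$ with $\supp\mu_y\subset g^{-1}(y)$.
\item {\rm (Wall \cite[Theorem~F]{Wall})} A connected polyhedron that is a homotopy retract of a polyhedron of dimension at most $k$, where $k\ge3$, is homotopy equivalent to a polyhedron of dimension at most $k$.
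\item {\rm (Novikov; see the appendix of \cite{Tan})} No algorithm decides whether a finite simplicial complex of dimension at most $5$ is contractible.
\end{enumerate}
\end{lemma}

A family of sets is \emph{semialgebraic} if it consists of the fibers of a semialgebraic set over a semialgebraic parameter set. By semialgebraic choice, the parametrization can be taken injective, with a bounded parameter set. The dimension of that set is the \emph{dimension} of the family. We use the basic facts on dimension and triangulation from \cite{vdD}, and the following theorem on Hausdorff limits \cite{vdDlim,LS}.

\begin{lemma}\label{lem:hausdorff}
Let $\F$ be a nonempty semialgebraic family of nonempty compact subsets of a fixed ball. Then its closure $\cl\F$ in the Hausdorff metric is a semialgebraic family, and $\dim(\cl\F\setminus\F)<\dim\F$.
\end{lemma}

\section{The Boundary at Infinity of a Convex Function}
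We call $f:\R^n\to\R$ \emph{admissible} if it is convex and Lipschitz and the compact convex set
\[
K:=\cl(\dom f^*)
\]
has nonempty interior. The last requirement only excludes sums of a linear function and a function of fewer variables. Recall that $\sigma_K$ is the recession function of $f$.

\begin{definition}
For admissible $f$ put $T_xf:=f(x+\cdot)-f(x)$. The \emph{compactification} and the \emph{boundary at infinity} of $f$ are
\[
X_f:=\cl\{T_xf\mid x\in\R^n\},\qquad L_f:=\Limsup_{\|x\|\to\infty}\,\{T_xf\},
\]
in the topology of locally uniform convergence.
\end{definition}

Both sets are compacta by the Arzel\`a--Ascoli theorem. For an asymmetric norm they are the horofunction compactification and the horofunction boundary.

\subsection{Basic Properties}
Let $\nu$ be the standard Gaussian measure. For $h\in X_f$ define
\[
m(h):=\int\nabla h\,d\nu=\int h(y)\,y\,d\nu(y).
\]
This averaged gradient plays the role of the moment map in \cite{JS}.

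\begin{proposition}\label{prop:moment}
Let $f$ be admissible. Then:
\begin{enumerate}[\rm (i)]
\item $m$ maps $X_f$ continuously onto $K$, and $L_f=m^{-1}(\bd K)$;
\item $x\mapsto T_xf$ and $m$ give homeomorphisms $\R^n\to X_f\setminus L_f\to\inte K$;
\item if $p$ is an extreme point of $K$, then $m^{-1}(p)=\{\langle p,\cdot\rangle\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The second formula for $m$ shows continuity. Each $h\in X_f$ satisfies $h(y+d)-h(y)\le\sigma_K(d)$, so its gradients and $m(h)$ lie in $K$.

The convolution $F=f*\nu$ is smooth and convex, and $\nabla F(x)=m(T_xf)$. If $F(x-d)+F(x+d)=2F(x)$ for some $x$ and some $d\ne0$, then the nonnegative second difference of $f$ with step $d$ vanishes everywhere. This gives $\sigma_K(d)+\sigma_K(-d)=0$, contradicting $\inte K\ne\emptyset$. Hence $F$ is strictly convex. Since $F-f$ is bounded, $\dom F^*=\dom f^*$. By \cite[Theorem~26.5]{Roc}, $\nabla F$ is a homeomorphism of $\R^n$ onto $\inte K$. In particular, $\nabla F(x)$ approaches $\bd K$ as $\|x\|\to\infty$. Together with the compactness of $X_f$, this proves (i) and (ii).

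A probability measure on $K$ whose barycenter is an extreme point $p$ is concentrated at $p$. Thus $m(h)=p$ forces $\nabla h=p$ almost everywhere, which proves (iii).
\end{proof}

We take one of the linear functions in (iii) as the base point of $X_f$ and $L_f$. The next proposition relates $L_f$ to the subdifferential at infinity $\partial f(\infty)$ and its limiting version $\partial^Mf(\infty)$. We only need that $\partial f(\infty)$ is convex and that
\begin{equation}\label{eq:BN}
\partial^Mf(\infty)=\Limsup_{\|x\|\to\infty}\partial f(x)\subset\partial f(\infty)\subset K;
\end{equation}
see \cite[Proposition~4.3 and Theorem~4.9]{BN}.

\begin{proposition}\label{prop:subdiff}
Let $f$ be admissible. Then $\Limsup_{T_xf\to h}\partial f(x)=\partial h(0)$ for every $h\in L_f$. Moreover,
\[
\partial^Mf(\infty)=\bigcup_{h\in L_f}\partial h(0)\qquad\text{and}\qquad\partial f(\infty)=K.
\]
\end{proposition}

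\begin{proof}
Let $T_{x_k}f\to h$. Limits of elements of $\partial f(x_k)=\partial(T_{x_k}f)(0)$ lie in $\partial h(0)$. Conversely, let $u\in\partial h(0)$ and let $y_k$ minimize $T_{x_k}f-\langle u,\cdot\rangle+\frac12\|\cdot\|^2$. Then $y_k\to0$, $u-y_k\in\partial f(x_k+y_k)$ and $T_{x_k+y_k}f\to h$. This proves the first formula, and the second follows by compactness. By Proposition~\ref{prop:moment}(iii), $\partial^Mf(\infty)$ contains every extreme point of $K$, so \eqref{eq:BN} gives the third.
\end{proof}

\begin{remark}\label{rem:sum}
The set $\partial^Mf(\infty)$ can thus be nonconvex only because it merges different points of $L_f$. Likewise, if $T_{x_k}f_i\to h_i$ for $i=1,2$, then $T_{x_k}(f_1+f_2)\to h_1+h_2$, and the sum rule at this point is the equality $\partial(h_1+h_2)(0)=\partial h_1(0)+\partial h_2(0)$.
\end{remark}

\subsection{A Splitting Theorem}
We show that a single one-point fiber of $m$ forces a sphere to split off from the boundary.

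\begin{theorem}\label{thm:split}
Let $n\ge3$ and let $f$ be admissible on $\R^n$. Then $L_f\sim X_f\vee\Sp^{n-1}$.
\end{theorem}

\begin{proof}
Write $X=X_f$ and $L=L_f$, and let $o$ be the base point. After composing $m$ with a homeomorphism $K\to\B^n$, we may regard it as a map onto $\B^n$. Then $m^{-1}(p)=\{o\}$ for some $p\in\Sp^{n-1}$. For $0<r<1$ put
\[
W_r:=\{\|m\|\ge r\},\qquad B_r:=\{\|m\|\le r\},\qquad \omega:=m/\|m\|:W_r\to\Sp^{n-1}.
\]
Each $B_r$ is an $n$-ball, and the sets $W_r$ form a neighborhood basis of $L$. The sets $W_r\cap\omega^{-1}(C)$, where $C$ is a closed spherical cap centered at $p$, form a neighborhood basis of $o$.

Fix a pointed polyhedron $(T,*)$. Its identity is based homotopic to a map sending a neighborhood of $*$ to $*$. Composing with that map, we may assume that all based maps and homotopies into $T$ equal $*$ near $o$.

\smallskip
\emph{Step 1: an action of $\pi_{n-1}(T)$ on $[L,T]$.} Let $\phi:L\to T$ equal $*$ on $L\cap\omega^{-1}(C)$. Represent $\alpha\in\pi_{n-1}(T)$ by a map $g:(D,\bd D)\to(T,*)$, where $D\subset\inte C\setminus\{p\}$ is a round disk with the orientation of the sphere. Let $\phi\cdot\alpha$ equal $g\circ\omega$ on $L\cap\omega^{-1}(D)$ and $\phi$ elsewhere.

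Since $\inte C\setminus\{p\}$ is connected, $D$ can be shrunk and moved within this set onto any other such disk. In particular, it can be moved into a smaller cap over which a given homotopy of $\phi$ is constant. Hence the class of $\phi\cdot\alpha$ depends only on $\alpha$ and the class of $\phi$. Using two disjoint disks gives $(\phi\cdot\alpha)\cdot\alpha'=\phi\cdot(\alpha+\alpha')$.

\smallskip
\emph{Step 2: the obstruction to extension.} Extend $\phi$ to some $W_r$, with value $*$ on $W_r\cap\omega^{-1}(C)$. Let $c(\phi)\in\pi_{n-1}(T)$ be the class of the restriction to the sphere $\bd B_r$. Extending homotopies in the same way shows that $c$ is well defined on $[L,T]$. We have $c(\phi)=0$ exactly when the class of $\phi$ comes from $[X,T]$. Inserting $g\circ\omega$ on all of $W_r\cap\omega^{-1}(D)$ shows that
\begin{equation}\label{eq:c}
c(\phi\cdot\alpha)=c(\phi)+\alpha.
\end{equation}

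\emph{Step 3: the restriction $[X,T]\to[L,T]$ is injective.} Take two maps on $X$ and a homotopy between their restrictions to $L$. For suitable $r$ and $C$, they extend to a map on $(X\times\{0,1\})\cup(W_r\times[0,1])$ that equals $*$ on $(W_r\cap\omega^{-1}(C))\times[0,1]$. Its restriction to the $n$-sphere $\bd(B_r\times[0,1])$ defines an element of $\pi_n(T)$.

On $(W_r\cap\omega^{-1}(D))\times[0,1]$, replace the constant value by $G(\omega(h),t)$, where $G:D\times[0,1]\to T$ equals $*$ on the boundary and represents the opposite element. This changes neither the two ends of the homotopy nor its value at $o$. The modified map extends over $B_r\times[0,1]$, so the two maps are based homotopic.

\smallskip
By \eqref{eq:c} and Steps 2 and 3, the map $(\Phi,\alpha)\mapsto\Phi|_L\cdot\alpha$ is a bijection from $[X,T]\times\pi_{n-1}(T)=[X\vee\Sp^{n-1},T]$ onto $[L,T]$. It is natural in $T$.
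\end{proof}

\begin{corollary}\label{cor:manifold}
Let $n\ge3$ and let $f$ be admissible on $\R^n$. If $L_f$ is homotopy equivalent to a closed manifold $N$, then $N$ is a homotopy $(n-1)$-sphere.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:split}, $N$ is connected and has a nonzero mod $2$ cohomology class of degree $n-1$ whose product with every class of positive degree vanishes. Poincar\'e duality gives $\dim N=n-1$. The theorem also makes $\Sp^{n-1}$ a homotopy retract of $N$. Thus $N$ is orientable and receives a map of degree $\pm1$ from $\Sp^{n-1}$. Such a map is surjective on the fundamental group and on homology.
\end{proof}

\subsection{The Sublinear and Semialgebraic Cases}

\begin{proposition}\label{prop:path}
If $f$ is admissible and sublinear, then $X_f$ is path-connected.
\end{proposition}

\begin{proof}
The metric $d_1(h,h')=\int|h-h'|\,d\nu$ induces the topology of $X_f$. By sublinearity, $T_{sx}f(y)=f(sx+y)-sf(x)$ is nonincreasing in $s\ge0$. Hence the path $s\mapsto T_{sx}f$, $0\le s\le1$, has length $d_1(f,T_xf)$, which is bounded independently of $x$. If $T_{x_k}f\to h$, parametrize these paths with constant speed. By the Arzel\`a--Ascoli theorem, a subsequence converges to a path from $f$ to $h$.
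\end{proof}

The embedding in the next proof is a compact case of Walsberg's theorem on definable metric spaces \cite{Wal}. We give a short argument for this case.

\begin{proposition}\label{prop:tame}
If $f$ is admissible and semialgebraic on $\R^n$, then $X_f$ and $L_f$ are polyhedra and $\dim L_f\le n-1$.
\end{proposition}

\begin{proof}
Encode $h\in X_f$ by the compact set
\[
\cl\Big\{\Big(\frac{y}{1+\|y\|},\frac{h(y)}{(1+\|y\|)^2}\Big)\ \Big|\ y\in\R^n\Big\}.
\]
This is a topological embedding for the Hausdorff metric. So Lemma~\ref{lem:hausdorff} applies to subfamilies of $X_f$ and, by taking products with points, to bounded subfamilies of $X_f\times\R^k$. In particular, $X_f$ is a semialgebraic family. Its topology is induced by the metric $d(h,h')=\sup_y|h(y)-h'(y)|/(1+\|y\|)^2$, which is semialgebraic in the parameters.

We claim that each compact semialgebraic subfamily $\F\subset X_f$ has a continuous injection $e$ into a Euclidean space that is semialgebraic in the parameter. This is clear for finite families, and we argue by induction on $\dim\F$. Let $a(h)$ be the parameter of $h$ in a bounded injective parametrization, and put $\mathcal G=\{(h,a(h))\mid h\in\F\}$. Let $\F'\subset\F$ be the closure of the projection of $\cl\mathcal G\setminus\mathcal G$, with a point added if it is empty. Lemma~\ref{lem:hausdorff} gives $\dim\F'<\dim\F$. By construction, $a$ is continuous on $\F\setminus\F'$.

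Let $e'$ be the injection of $\F'$ given by induction, and put $\delta=d(\cdot,\F')$. Extend each coordinate of $e'$ continuously to $\F$ by Hausdorff's formula
\[
e'_j(h):=\inf_{h'\in\F'}\Big\{e'_j(h')+\frac{d(h,h')}{\delta(h)}-1\Big\},\qquad h\notin\F'.
\]
Then $e=(e',\delta,\delta a)$ is continuous, injective and semialgebraic. This proves the claim.

Apply the claim to $\F=X_f$. The set $E=\{e(T_xf)\mid x\in\R^n\}$ is semialgebraic of dimension $n$. We have $e(X_f)=\cl E$ and $e(L_f)=\cl E\setminus E$. These compact semialgebraic sets can be triangulated, and the second has dimension less than $n$.
\end{proof}

\section{Sublinear Functions with Prescribed Limits}
The construction rests on one observation. The piecewise linear convex functions of one variable with slopes in a given finite set form, modulo constants, a simplex whose faces are invariant under translations and dilations.

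\subsection{Convex Functions of One Variable}
Let $J=[-1,1]$. Let $\M$ be the compact convex set of probability measures on $J$, with the Wasserstein metric $W_1$. We write $\delta_q$ for a Dirac mass and $\Delta(S)$ for the simplex of measures supported in a finite set $S$. For $A\subset\M$, we write $v*A$ for the union of the segments from $\delta_v$ to the points of $A$.

For convex $\varphi:\R\to\R$ with slopes in $J$, let $\mu(\varphi)\in\M$ be the law of $\varphi'$ under the Gaussian measure. Its quantile function is $\varphi'\circ\chi^{-1}$, where $\chi$ is the Gaussian distribution function. Hence $\varphi\mapsto\mu(\varphi)$ is a homeomorphism from these functions, modulo constants, onto $\M$. We use it as an identification.

Let $Q=\{-1=q_0<\dots<q_N=1\}$. A point of $\Delta(Q)$ is a function with slope $q_i$ on $(t_i,t_{i+1})$, where
\[
-\infty=t_0\le t_1\le\dots\le t_N\le t_{N+1}=\infty.
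\]
The break points $t_1,\dots,t_N\in[-\infty,\infty]$ are continuous coordinates on $\Delta(Q)$.

\begin{definition}
A \emph{weight} is a finitely supported function $w:(-1,1)\to[0,\infty]$. It is \emph{finite} if it omits the value $\infty$. Choose $Q\supset\supp w$, and let $\Gamma(w)\subset\Delta(Q)$ be defined by the following conditions for $1\le i\le N-1$:
\begin{equation}\label{eq:Gamma}
t_{i+1}=t_i+w(q_i)\ \text{ if }w(q_i)<\infty;\qquad t_i=-\infty\ \text{ or }\ t_{i+1}=\infty\ \text{ if }w(q_i)=\infty.
\end{equation}
This set does not depend on $Q$. For finite $w$ put $D(w):=\bigcup_{r\in[0,\infty]}\Gamma(rw)$, where $\infty\cdot0=0$.
\end{definition}

Here is a direct description. Let $p<p'$ be consecutive elements of $\{\pm1\}\cup\{w=\infty\}$. Take the function with extreme slopes $p$ and $p'$ that has each slope $q\in(p,p')$ on an interval of length $w(q)$. Its translates form an open arc from $\delta_p$ to $\delta_{p'}$, and $\Gamma(w)$ is the union of the closures of these arcs. For example, $\Gamma(0)=\Delta(\{-1,1\})$. This family resembles Adams's cube of paths in a simplex \cite{Adams}.

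\begin{lemma}\label{lem:arcs}
The set $\Gamma(w)$ is an arc with exactly one point $\gamma(w,s)$ of each barycenter $s\in J$. For fixed $Q$, the map $\gamma$ is continuous on $[0,\infty]^{N-1}\times J$. If $w\ne0$ is finite, then the arcs $\Gamma(rw)$, $r\in[0,\infty]$, meet only at their endpoints, and $D(w)$ is a closed disk.
\end{lemma}

\begin{proof}
The barycenter is strictly monotone along each arc of translates, which gives the first assertion. The conditions \eqref{eq:Gamma} are closed in $(w,t)$, so $\gamma$ has a closed graph and is continuous. At an interior point of $\Gamma(rw)$ with $r<\infty$, all of $t_1,\dots,t_N$ are finite and $t_N-t_1=r\sum_qw(q)$. For $r=\infty$, some of them are infinite. Thus an interior point determines $r$. So $D(w)$ is the rectangle $[0,\infty]\times J$ with two opposite sides collapsed to points.
\end{proof}

We next let these disks degenerate so that they sweep out a simplex of any dimension. Fix $k\ge0$, numbers
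\begin{equation}\label{eq:data}
-1=a_0<a_1<\dots<a_k<a_{k+1}<v<1,
\end{equation}
and a finite set $S$ with $\min S=a_k$ and $\max S=a_{k+1}$. Put $S^\circ=S\setminus\{a_k,a_{k+1}\}$. Let $A\subset\M$ be the edge path through the Dirac masses at $1,a_0,a_1,\dots,a_{k+1}$, and set
\begin{equation}\label{eq:F}
F:=\Delta(S)\cup(v*A).
\end{equation}
For $\tau>0$ and $\eta\in(0,\infty)^{S^\circ}$, let $w[\tau,\eta]$ be the weight whose nonzero values are
\[
1\ \text{ at }v,\qquad \tau^j\ \text{ at }a_j\quad(1\le j\le k+1),\qquad \tau^{k+2}\eta\ \text{ on }S^\circ.
\]
For $\mu$ in the relative interior of $\Delta(S)$, let $\ell(\mu)\in(0,\infty)^{S^\circ}$ list the lengths of the intervals on which $\mu$ has the slopes in $S^\circ$.

\begin{lemma}\label{lem:sweep}
Let $\tau_i\to0$, let $(\eta_i)$ be bounded, and put $D_i=D(w[\tau_i,\eta_i])$. Then:
\begin{enumerate}[\rm (i)]
\item $v*A\subset\Liminf D_i\subset\Limsup D_i\subset F$;
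\item if $S^\circ\ne\emptyset$, $\mu$ is in the relative interior of $\Delta(S)$, and $\eta_i/\|\eta_i\|\to\ell(\mu)/\|\ell(\mu)\|$, then $\mu\in\Liminf D_i$.
\end{enumerate}
If $S^\circ=\emptyset$, then $F=v*A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:arcs}, it suffices to examine $\Gamma(\bar w)$ for the cluster points $\bar w$ of sequences $r_iw[\tau_i,\eta_i]$ with $r_i\in[0,\infty]$. If $\bar w$ is finite at one of $v,a_1,\dots,a_{k+1}$, then it vanishes at the later points of this list and on $S^\circ$. There are three cases.
\begin{itemize}
\item If $\bar w(v)<\infty$, then $\Gamma(\bar w)$ lies in the triangle $\Delta(\{-1,v,1\})$.
\item If the first finite value is at $a_j$, then $\Gamma(\bar w)$ consists of edges of $v*A$ and an arc in the triangle $\Delta(\{a_{j-1},a_j,v\})$.
\item If all these values are infinite, then $\Gamma(\bar w)$ consists of edges of $v*A$ and an arc in $\Delta(S)$.
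\end{itemize}
Hence $\Limsup D_i\subset F$. Taking $r_i=\lambda\tau_i^{-j}$ with $0\le j\le k+1$ produces the first two cases, with any first finite value $\lambda>0$. The resulting arcs fill the interiors of all triangles of $v*A$. Since inner limits are closed, (i) follows.

For (ii), take $r_i=\|\ell(\mu)\|/(\tau_i^{k+2}\|\eta_i\|)$. The limit weight is infinite at $v,a_1,\dots,a_{k+1}$ and equals $\ell(\mu)$ on $S^\circ$, so its arc contains $\mu$. Finally, if $S^\circ=\emptyset$, then $\Delta(S)$ is the last edge of $A$.
\end{proof}

\subsection{A Family of Asymmetric Norms}
For a finite weight $w$, put
\[
\psi_w(q):=\frac12\sum_pw(p)\big(1+\min\{p,q\}\big)\big(1-\max\{p,q\}\big),\qquad q\in J.
\]
This function is concave, vanishes at $\pm1$, and its slope drops by $w(p)$ at $p$. Therefore $z\mapsto\max_{q\in J}\{qz+\psi_w(q)\}$ has each slope $q\in(-1,1)$ on an interval of length $w(q)$, and it equals $|z|$ for $|z|\ge\sum_pw(p)$. The closure of its set of translates is $\Gamma(w)$.

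\begin{definition}\label{def:field}
Let $n\ge3$. A \emph{weight field} is a family of finite weights $(w_\theta)_{\theta\in\Sp^{n-2}}$ such that:
\begin{enumerate}[\rm (i)]
\item the functions $\theta\mapsto w_\theta(q)$ are $C^2$, and the sum over $q$ of their $C^2$ norms is finite;
\item for each $q\in J$, the function $\rho_q(r\theta):=r(1+\psi_{w_\theta}(q))$, $r\ge0$, on $\R^{n-1}$ has a Hessian that is positive definite on $\theta^\perp$ at each unit vector $\theta$.
\end{enumerate}
The field is \emph{regular} at a point if, near that point, $w_\theta=\beta(\theta)u_\theta$, where $\beta\ge0$ is continuous and $(u_\theta)$ is a continuous family of finite weights with one fixed nonempty support.
\end{definition}

A family satisfying (i) also satisfies (ii) after multiplication by a small positive constant. This scaling changes neither regularity nor the sets $D(w_\theta)$. By (ii), each $\rho_q$ is sublinear and $\nabla\rho_q$ is injective on $\Sp^{n-2}$. Hence
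\begin{equation}\label{eq:f}
f(\xi,z):=\max_{q\in J}\{qz+\rho_q(\xi)\},\qquad(\xi,z)\in\R^{n-1}\times\R,
\end{equation}
is sublinear. Since $f(\xi,z)\ge\|\xi\|+|z|$, it is an asymmetric norm. Define
\[
\iota(\xi,z):=\Big(\frac{\xi}{1+\|\xi\|},\ \mu\big(f(\xi,z+\cdot)\big)\Big)\in\B^{n-1}\times\M.
\]
Let $\widehat X$ be the closure of $\iota(\R^n)$, and let $\pi:\widehat X\to\B^{n-1}$ be the projection.

\begin{proposition}\label{prop:model}
For every weight field, the map $\iota(x)\mapsto T_xf$ extends to a homeomorphism $\widehat X\to X_f$. The fiber of $\pi$ over the interior point $r\theta/(1+r)$ is $\Gamma(rw_\theta)$. The fiber over $\theta\in\Sp^{n-2}$ is
\[
Z_\theta:=\Limsup_{\theta'\to\theta,\ r\to\infty}\Gamma(rw_{\theta'}).
\]
\end{proposition}

\begin{proof}
Let $x_k=(\xi_k,z_k)$ and suppose that $\iota(x_k)$ converges. By compactness, it suffices to show that $T_{x_k}f$ converges and that its limit $h$ determines $\lim\iota(x_k)$.

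Suppose first that $\xi_k\to\xi\in\R^{n-1}$. Then $z_k$ converges in $[-\infty,\infty]$. If its limit $z$ is finite, then $h=T_{(\xi,z)}f$. If $z_k\to\pm\infty$, then
\begin{equation}\label{eq:caps}
h(\eta,t)=\|\xi+\eta\|-\|\xi\|\pm t.
\end{equation}
This also identifies the part of $\widehat X$ over the open ball with $\R^{n-1}\times[-\infty,\infty]$ and gives the interior fibers.

Now let $\|\xi_k\|\to\infty$ and $\xi_k/\|\xi_k\|\to\theta$. The functions $\varphi_k=T_{x_k}f(0,\cdot)$ converge to some $\varphi$. Since $\rho_q(\xi_k)$ is concave in $q$, we have $\varphi_k^*(q)=f(x_k)-qz_k-\rho_q(\xi_k)$ on $J$. By Definition~\ref{def:field}(i), $\rho_q(\xi_k+\eta)-\rho_q(\xi_k)\to\langle\nabla\rho_q(\theta),\eta\rangle$ uniformly in $q$, and the limit is continuous in $q$. The functions $\varphi_k^*$ have domains in $J$ and epi-converge to $\varphi^*$ \cite[Theorem~11.34]{RW}. The maxima in \eqref{eq:f} therefore pass to the limit, and
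\begin{equation}\label{eq:limit}
T_{x_k}f(\eta,t)\to h(\eta,t)=\max_{q\in J}\big\{qt+\langle\nabla\rho_q(\theta),\eta\rangle-\varphi^*(q)\big\}.
\end{equation}
Here $\varphi=h(0,\cdot)$. Every gradient of $h$ has the form $(\nabla\rho_q(\theta),q)$, which determines first $q$ and then $\theta$.

The three kinds of limit are distinct. Translates of $f$ do not lie in $L_f$. A function \eqref{eq:limit} whose derivative in $t$ is constant is linear, whereas \eqref{eq:caps} is not. The formula for $Z_\theta$ follows from the definition of $\widehat X$.
\end{proof}

The next result concentrates the shape of $X_f$ in one fiber.

\begin{proposition}\label{prop:local}
Consider a weight field that vanishes at $\theta_0$, is regular at every other point, and has its support in the open hemisphere centered at $\theta_0$. Put $Z=\Limsup_{\theta\to\theta_0}D(w_\theta)$. Then:
\begin{enumerate}[\rm (i)]
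\item the asymmetric norm \eqref{eq:f} satisfies $X_f\sim Z$;
\item the field $w_\theta(q)+w_{-\theta}(-q)$ defines a norm $\tilde f$ with $X_{\tilde f}\sim Z\vee Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We first check that $Z_{\theta_0}=Z$. The inclusion $Z_{\theta_0}\subset Z$ is clear. A point of $Z$ is a limit of points of $\Gamma(r_kw_{\theta_k})$ with $\theta_k\to\theta_0$, where we may take $r_k<\infty$. If $(r_k)$ is unbounded, this point lies in $Z_{\theta_0}$. Otherwise it lies in $\Gamma(0)$, which is contained in $Z_{\theta_0}$ because $w_{\theta_0}=0$.

Let $\theta\ne\theta_0$, and use the notation of Definition~\ref{def:field}. The fiber $Z_\theta$ is $\Gamma(\infty\cdot u_\theta)$ if $\beta(\theta)>0$, it is $\Gamma(0)$ if $\beta$ vanishes near $\theta$, and it is $D(u_\theta)$ otherwise. Thus all fibers of $\pi$ except the one over $\theta_0$ are arcs or disks.

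For $0<\varepsilon<1$, cut $\B^{n-1}$ along the hyperplane $\langle b,\theta_0\rangle=1-\varepsilon$. This gives a closed cap $V_\varepsilon\ni\theta_0$ and a closed convex remainder $C$, which meet in a disk $C_0$. Put $E=\pi^{-1}(C)$ and $E_0=\pi^{-1}(C_0)$. The part of $E$ over the open ball is a countable union of compact sets of dimension at most $n$. By regularity, the part over the sphere lies in $\Sp^{n-2}\times\Delta(Q)$ for a finite set $Q$. So $E$ is finite-dimensional.

Apply Lemma~\ref{lem:quoted}(i) to $E_0\to C_0$ and to
\[
(E\times\{0,1\})\cup(E_0\times[0,1])\longrightarrow(C\times\{0,1\})\cup(C_0\times[0,1]).
\]
Maps from these two spaces to a polyhedron are null-homotopic, so they extend to $E$ and to $E\times[0,1]$, respectively.

Now a map from $\pi^{-1}(\theta_0)$ to a polyhedron extends to $\pi^{-1}(V_\varepsilon)$ for small $\varepsilon$, and then to $\widehat X$. In the same two steps, a homotopy between the restrictions to $\pi^{-1}(\theta_0)$ of two maps on $\widehat X$ extends to a homotopy between those maps. Hence $\widehat X\sim Z$, with any base point in $Z$. By Proposition~\ref{prop:path}, the base point of $X_f$ is immaterial.

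(ii) The symmetry of the new field makes $\tilde f$ even. Its space $\widehat X$ is the union of the preimages $X_+$ and $X_-$ of the half-balls containing $\theta_0$ and $-\theta_0$. These sets are homeomorphic, and the proof of (i), applied to a half-ball, gives $X_+\sim Z$. They meet in the cell $\B^{n-2}\times\Gamma(0)$. Both are path-connected, because their union and their intersection are. Collapsing this cell gives $X_{\tilde f}\sim X_+\vee X_-\sim Z\vee Z$.
\end{proof}

\section{Classification Theorems}

\subsection{The Sublinear Case}

\begin{theorem}\label{thm:sublinear}
Let $n\ge3$.
\begin{enumerate}[\rm (i)]
\item For every admissible sublinear function $f$ on $\R^n$ there is a Peano continuum $Y$ such that
\begin{equation}\label{eq:class}
X_f\sim Y\qquad\text{and}\qquad L_f\sim Y\vee\Sp^{n-1}.
\end{equation}
\item For every Peano continuum $Y$ there is an asymmetric norm $f$ on $\R^n$ satisfying \eqref{eq:class}. There is also a norm satisfying \eqref{eq:class} with $Y\vee Y$ in place of $Y$.
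\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:path}, Lemma~\ref{lem:quoted}(ii) and Theorem~\ref{thm:split}. We prove (ii).

\smallskip
\emph{Step 1: a model of $Y$ in $\M$.} Take $g$ and $(\mu_y)$ from Lemma~\ref{lem:quoted}(iii), with the Cantor set placed in $[-1,0]$. Since $Y$ is path-connected and uniformly locally path-connected, $g$ extends across the gaps to a continuous map $g:[-1,0]\to Y$. Let $Z_0\subset\M$ be the compact set of measures that are supported in a single fiber of $g$. The corresponding point $y(\mu)\in Y$ depends continuously on $\mu$. The homotopy $(1-t)\mu+t\mu_{y(\mu)}$ is a strong deformation retraction of $Z_0$ onto the copy $\{\mu_y\mid y\in Y\}$ of $Y$. Note that $\delta_q\in Z_0$ for all $q\in[-1,0]$.

\smallskip
\emph{Step 2: attaching cones.} Choose a Cantor set $V\subset(0,1)$ and a continuous surjection $v\mapsto(a(v),b(v))$ from $V$ onto the compact set
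\[
\{(a,b)\mid-1\le a\le b\le0,\ g(a)=g(b)\}.
\]
Put $Z_1=Z_0\cup\Delta(\{-1,1\})$ and
\[
A_v:=\Delta(\{-1,1\})\cup\{\delta_q\mid-1\le q\le a(v)\}\cup\Delta(\{a(v),b(v)\}),\qquad Z:=Z_1\cup\bigcup_{v\in V}v*A_v.
\]
Each $A_v$ is an arc in $Z_1$, along which the barycenter moves from $1$ to $-1$ and then to $b(v)$. Parametrize it on $[0,1]$ in proportion to the distance traveled by the barycenter. These parametrizations are injective and jointly continuous.

A point of $v*A_v$ outside $A_v$ has $v$ as its only atom in $(0,1)$. Hence $Z$ is obtained from $Z_1$ by attaching the product of $V$ and a triangle along the product of $V$ and one side. So $Z$ is compact, and it strongly deformation retracts onto $Z_1$, then onto $Z_0$, and then onto $Y$. In particular, $Z\sim Y$.

\smallskip
\emph{Step 3: approximation by disks.} We claim that for all $\mu\in Z$ and $\varepsilon>0$ there is a finite weight $w\ne0$ such that $D(w)$ lies in the $\varepsilon$-neighborhood of $Z$ and has distance less than $\varepsilon$ from $\mu$.

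Finitely supported measures are dense in $Z_0$. We may therefore assume that $\mu\in\Delta(S)\cup(v*A_v)$, where $S$ is a finite subset of a fiber of $g$ with $\min S=a(v)$ and $\max S=b(v)$. This union lies in $Z$. Choose a fine subdivision $-1=a_0<\dots<a_k=a(v)$ and put $a_{k+1}=b(v)$. If $a(v)=b(v)$, take $a_{k+1}$ slightly larger than $a_k$ instead, and add it to $S$. The complex $F$ in \eqref{eq:F} is then as close as we wish to the original union in the Hausdorff metric. Lemma~\ref{lem:sweep}, with a suitable fixed $\eta$ and small $\tau$, proves the claim.

Apply the claim with $\varepsilon=1/j$ to a sequence that visits each point of a countable dense subset of $Z$ infinitely often. We obtain weights $w^j$ with $\Limsup_jD(w^j)=Z$.

\smallskip
\emph{Step 4: the weight field.} Fix $\theta_0\in\Sp^{n-2}$. Choose nonzero smooth functions $\beta_j\ge0$ whose supports are pairwise disjoint, lie in the open hemisphere centered at $\theta_0$, omit $\theta_0$, and converge to it. If the $\beta_j$ are small enough, then $w_\theta=\sum_j\beta_j(\theta)w^j$ is a weight field as in Proposition~\ref{prop:local}. Moreover, $\Limsup_{\theta\to\theta_0}D(w_\theta)=\Gamma(0)\cup Z=Z$. That proposition and Theorem~\ref{thm:split} complete the proof.
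\end{proof}

\subsection{The Semialgebraic Case}
A semialgebraic function cannot use infinitely many bumps. We replace them by finitely many sectors at $\theta_0$, one for each maximal simplex. A sector has exactly enough angular parameters to sweep out a simplex of dimension $n-1$.

\begin{theorem}\label{thm:semialg}
Let $n\ge4$. For a polyhedron $P$, the following are equivalent:
\begin{enumerate}[\rm (i)]
\item $P\simeq X_f$ for some admissible semialgebraic function $f$ on $\R^n$;
\item $P\simeq X_f$ for some semialgebraic asymmetric norm $f$ on $\R^n$;
\item $P$ is homotopy equivalent to a connected polyhedron of dimension at most $n-1$.
\end{enumerate}
In {\rm(i)} and {\rm(ii)} one has $L_f\simeq P\vee\Sp^{n-1}$. If {\rm(iii)} holds, there is also a semialgebraic norm $\tilde f$ on $\R^n$ with $X_{\tilde f}\simeq P\vee P$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). By Proposition~\ref{prop:tame} and Theorem~\ref{thm:split}, we have $L_f\simeq X_f\vee\Sp^{n-1}$ and $\dim L_f\le n-1$. So the connected polyhedron $X_f$ is a homotopy retract of $L_f$, and Lemma~\ref{lem:quoted}(iv) gives (iii).

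Assume (iii). We may take $P$ to be a connected simplicial complex with $1\le\dim P\le n-1$. Label its vertices by distinct numbers in $[-1,0]$, beginning with $-1$, so that every other vertex is adjacent to a vertex with a smaller label. This identifies $P$ with the union of the simplices $\Delta(S)\subset\M$, where $S$ runs over the vertex sets of its maximal simplices.

For each such $S$, choose an increasing edge path $-1=a_0<\dots<a_k=\min S$ in $P$, and put $a_{k+1}=\max S$. Also choose pairwise distinct numbers $v_S\in(0,1)$. These are data as in \eqref{eq:data}. Write $A_S$, $F_S$ and $w_S[\tau,\eta]$ for the associated objects. The complex $Z=\bigcup_SF_S$ is obtained from $P$ by adding the pendant edge $\Delta(\{-1,1\})$ and then cones, with distinct new vertices, over the arcs $A_S$. Therefore $Z\simeq P$.

Let $\theta_0$ be the north pole of $\Sp^{n-2}$. On the upper hemisphere, use the first $n-2$ coordinates $y$ of $\theta$. Since $n-2\ge2$, we can choose simplicial cones
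\[
C_S=\{y\in\R^{n-2}\mid\lambda^S_1(y)\ge0,\dots,\lambda^S_{n-2}(y)\ge0\}
\]
that meet pairwise only at $0$, where the $\lambda_j^S$ are linearly independent linear forms for each $S$. Since $|S^\circ|\le n-2$, we may define
\[
\beta_S(y):=(1-4\|y\|^2)_+^3\prod_{j=1}^{n-2}\lambda_j^S(y)_+^3,\qquad\eta_S(y):=\big(\lambda_j^S(y)^2+\|y\|^4\big)_{j=1}^{|S^\circ|}.
\]
For $y\ne0$ put
\[
w_\theta:=\varepsilon\sum_S\beta_S(y)\,w_S\big[\|y\|^2,\eta_S(y)\big],
\]
and put $w_\theta=0$ at $\theta_0$ and on the lower hemisphere.

The finitely many entries of $w_\theta$ are $C^2$ and piecewise polynomial in $y$. For small $\varepsilon>0$ we obtain a weight field, and \eqref{eq:f} is semialgebraic. Near any $\theta\ne\theta_0$ at most one summand is not identically zero, and its weight factor has constant support. So the field is regular there.

Lemma~\ref{lem:sweep}(i) gives $\Limsup_{\theta\to\theta_0}D(w_\theta)\subset Z$. Conversely, let $y\to0$ along rays in the interior of $C_S$. If $S^\circ\neq\emptyset$, the limits of $\eta_S(y)/\|\eta_S(y)\|$ include every unit vector with positive entries. By Lemma~\ref{lem:sweep}, the outer limit contains $v_S*A_S$ and the relative interior of $\Delta(S)$. It therefore equals $Z$.

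Proposition~\ref{prop:local} now gives $X_f\sim P$ and $X_{\tilde f}\sim P\vee P$. By Proposition~\ref{prop:tame}, all these spaces are polyhedra, so these are homotopy equivalences.
\end{proof}

\begin{example}
Every finitely presented group is the fundamental group of both $X_f$ and $L_f$ for a semialgebraic asymmetric norm $f$ on $\R^4$. For $n\ge4$, the $k$-torus is homotopy equivalent to $X_f$ for an admissible semialgebraic $f$ on $\R^n$ exactly when $k\le n-1$. Without semialgebraicity, the shapes of all tori, of the infinite torus and of the Menger curve occur already for asymmetric norms on $\R^3$. The dyadic solenoid does not have the shape of a Peano continuum, so it occurs for no admissible sublinear function.
\end{example}

\section{Recognizing Closed Balls}
We return to the property in the question of Kapovich and Leeb. The norms below are modeled on Walsh's example $\max\{|x|+|z|,\sqrt{x^2+y^2}\}$ \cite[Example~5.2]{Walsh}. We first compute their compactifications up to homeomorphism.

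\begin{lemma}\label{lem:blister}
Consider a weight field whose only nonzero entry is $w_\theta(0)=\beta(\theta)$, so that
\begin{equation}\label{eq:simple}
f(r\theta,z)=\max\big\{r+|z|,\ r(1+\tfrac12\beta(\theta))\big\}.
\end{equation}
Let $U=\cl\{\beta>0\}$. Then $X_f$ is homeomorphic to
\[
E_U:=(\B^{n-1}\times J)\cup\{(r\theta,s)\mid\theta\in U,\ s\in J,\ 1\le r\le2-|s|\}\subset\R^n.
\]
\end{lemma}

\begin{proof}
Identify a weight supported at $0$ with its value $\lambda\in[0,\infty]$. Let $G$ be the closure of the set of points $(r\theta/(1+r),r\beta(\theta))$ in $\B^{n-1}\times[0,\infty]$. By Proposition~\ref{prop:model} and Lemma~\ref{lem:arcs},
\[
\widehat X=\{(b,\gamma(\lambda,s))\mid(b,\lambda)\in G,\ s\in J\}.
\]
The point $\gamma(\lambda,s)$ determines $s$, and it determines $\lambda$ when $|s|<1$. For $|s|=1$ it does not depend on $\lambda$. Put $\kappa(\lambda)=\lambda/(1+\lambda)$ and $\kappa(\infty)=1$. Then
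\[
(b,\gamma(\lambda,s))\mapsto\Big(\big(1+(1-|s|)\kappa(\lambda)\big)b,\ s\Big)
\]
is well defined and continuous.

The part of $G$ over a radius $[0,\theta]$ is an arc starting at $(0,0)$, along which $\|b\|$ and $\lambda$ are nondecreasing. If $\beta(\theta)>0$, it is a graph ending at $(\theta,\infty)$. If $\theta\in U$ and $\beta(\theta)=0$, it is $([0,\theta]\times\{0\})\cup(\{\theta\}\times[0,\infty])$. If $\theta\notin U$, it is $[0,\theta]\times\{0\}$. It follows that the map is injective and has image $E_U$.
\end{proof}

\begin{theorem}\label{thm:undecidable}
Fix $n\ge14$. There is no algorithm that, given a semialgebraic description with rational coefficients of a norm on $\R^n$, decides whether its horofunction compactification is homeomorphic to a closed ball.
\end{theorem}

\begin{proof}
Let $P$ be a nonempty finite simplicial complex of dimension at most $5$, and put $d=n-3\ge11$. Embed $P$ linearly in $(-1,1)^d$, with rational vertices in general position. Compute a rational triangulated regular neighborhood $M\subset(-1,1)^d$ of $P$, for example a second derived neighborhood; see \cite{RS}. Let
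\[
C:=\{t(y,1)\mid y\in M,\ 0\le t\le\tfrac12\}\subset(-1,1)^{d+1}
\]
be the cone over $M$. Let $U_+\subset\Sp^{n-2}$ be the radial projection of $C\times\{1\}$, and put $U=U_+\cup(-U_+)$.

The cone generated by $U$ is a finite symmetric union of full-dimensional rational simplicial cones $\{\lambda_1\ge0,\dots,\lambda_{n-1}\ge0\}$. Let $\beta$ be $\varepsilon$ times the sum of the corresponding functions $\prod_j(\lambda_j)_+^3$, where opposite cones are given opposite forms. Then $\beta$ is even, $C^2$ and semialgebraic, and $\cl\{\beta>0\}=U$. A rational $\varepsilon>0$ satisfying Definition~\ref{def:field}(ii) is found by testing $\varepsilon=1,\frac12,\frac13,\dots$ with Tarski's decision procedure. Thus the norm \eqref{eq:simple} is computable from $P$. By Lemmas~\ref{lem:quoted}(v) and~\ref{lem:blister}, it remains to prove that $E_U$ is a ball if and only if $P$ is contractible.

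Suppose that $P$ is contractible. Then $M$ is a contractible PL manifold. Since $P$ has codimension at least three, $\bd M\simeq M\setminus P$ is simply connected by general position. The $h$-cobordism theorem shows that $M$ is a PL ball \cite{RS}, and hence so is $C$. Identify $\B^{n-1}$ radially with the cube $[-1,1]^{n-1}$. Then $E_U$ is obtained from the PL ball $[-1,1]^{n-1}\times J$ by attaching two copies of the product of $C$ and a triangle. Each copy is a PL $n$-ball, attached along a PL $(n-1)$-ball $C\times J$ in both boundaries, and the two attaching regions are disjoint. Therefore $E_U$ is a ball.

Conversely, suppose that $E_U$ is a ball, necessarily of dimension $n$. By invariance of domain, its interior as a manifold is its interior in $\R^n$. Let $\theta_0$ be the vertex of $U_+$. Near $e=(\frac32\theta_0,0)$, the pair $(\R^n,E_U)$ is homeomorphic to $(\R^{d+1},C)\times\R^2$ near the origin. Thus $e$ has a decreasing neighborhood basis $(O_j)$ in $E_U$ with
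\[
O_j\cap\inte E_U\cong\inte M\times(0,1/j)\times(-1/j,1/j)^2,
\]
and the inclusions between these sets are homotopy equivalences. In a manifold with boundary, every point has arbitrarily small neighborhoods that meet the interior in a contractible set. One of these inclusions therefore factors through a contractible space. Hence $P\simeq\inte M$ is contractible.
\end{proof}

\section{Conclusion}
The subdifferential at infinity of an admissible function is a convex body, and it is the image of $X_f$ under the averaged gradient. For $n\ge3$, the boundary $L_f$ differs in shape from $X_f$ by exactly one sphere. For sublinear functions with $n\ge3$, the only restriction on the shape of $X_f$ comes from path-connectedness. For semialgebraic functions with $n\ge4$, the only restrictions on its homotopy type are connectedness, finiteness and dimension.

The following questions are not settled here.
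\begin{itemize}
\item \emph{General convex functions.} Is $X_f$ path-connected for every admissible $f$? A positive answer would extend Theorem~\ref{thm:sublinear}(i) to all admissible functions.
\item \emph{Symmetric norms.} Which shapes other than the doubles $Y\vee Y$ occur?
\item \emph{Low dimensions.} Which homotopy types occur for semialgebraic functions on $\R^3$, and what is the least $n$ for which Theorem~\ref{thm:undecidable} holds?
\end{itemize}

\end{document}
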